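\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Mov}{\mathsf{Mov}}
\newcommand{\act}{\mathsf{act}}
\newcommand{\supp}{\mathrm{Supp}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Al}{\mathsf{Almost}}
\newcommand{\Po}{\mathsf{Positive}}
\newcommand{\quant}[1]{\langle #1\rangle}
\newcommand{\qctl}{\mathrm{QCTL}^*}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Rank}{\mathsf{Rank}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\lfp}{\mathrm{lfp}\,}
\newcommand{\gfp}{\mathrm{gfp}\,}
\newcommand{\atp}{\mathit{at}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\title{Full Abstraction for Qualitative Analysis of\\ Finite Probabilistic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider finite Markov decision processes (MDPs) and turn-based stochastic
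games with qualitative properties, which ask for probability~1 or for positive
probability. We determine when one component can replace another in every
environment without loss of such properties. Composition synchronizes on shared
actions, and components have no silent actions.
For environments that are games, we characterize this coarsest precongruence by a
new relation, \emph{eventual simulation}, and compute it in polynomial time. The
relation lets two distributions disagree, provided that almost surely this happens
only finitely often. Agreement refers to supports if environments are finite, and
to probabilities if they are countable. Moreover, preservation of almost-sure
reachability in one-counter game environments implies preservation of all
almost-sure Borel properties in all countable environments.
If components and environments are restricted to MDPs, the problem is
EXPTIME-complete for finite environments and undecidable for countable ones.
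The characterization and the complexity results hold for qualitative pCTL$^*$, for
almost-sure LTL, and for positive-probability LTL.
\end{abstract}

\section{Introduction}

\noindent{\bf Qualitative analysis.}
Markov decision processes (MDPs) model systems with random and non-deterministic
choices. Stochastic games add a second player, who represents an uncontrolled
input or an adversary. Many requirements on these models are \emph{qualitative}:
a protocol should terminate with probability~1, or a failure should not have
positive probability. Such requirements are expressed in $\qctl$, the qualitative
fragment of pCTL$^*$.

\head{Compositional analysis.}
Assume-guarantee reasoning replaces a component by a smaller assumption before
the system is composed. It needs a refinement relation that preserves the
properties of interest and is itself preserved by composition. A coarser relation
admits more assumptions. Komuravelli, P\u{a}s\u{a}reanu and Clarke~\cite{KPC12}
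use \emph{strong simulation}~\cite{SL95}, which compares all transition
probabilities. Chatterjee, Chmel\'ik and Daca~\cite{CCD14} observed that
qualitative analysis needs less. Their \emph{combined simulation} ignores the
probabilities, is computable in quadratic time, and characterizes $\qctl$ on
\emph{alternating} MDPs, where no state has both a non-deterministic and a random
choice.

\head{The full abstraction problem.}
For general MDPs the step-wise conditions of combined simulation are unsound,
while matching all probabilities, or even all supports, demands too much
(Example~\ref{ex:main}). So which relation does compositional qualitative analysis
need, and can it be computed? By definition the best choice is the \emph{fully
abstract} one: $G$ refines $G'$ if, in every environment $C$, every qualitative
property of $G\parallel C$ holds in $G'\parallel C$. This definition quantifies
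over all environments and all formulas, and suggests no algorithm.

\head{Our contributions.}
We solve this problem for finite components without silent actions, for four
classes of environments (Table~\ref{tab:results}). Games are turn-based with
perfect information, composition is the usual one for probabilistic automata, and
a deadlocked play satisfies no objective.
\begin{enumerate}
\item We introduce \emph{eventual simulation}. In every step the two
distributions either match, or satisfy a weaker condition and decrease a rank
with positive probability. There are two modes, which match supports and
probabilities, respectively. Both are computable in polynomial time, the first by
a graph algorithm (Theorem~\ref{thm:alg}).

\item Our main result is that eventual simulation is fully abstract for game
environments. The first mode corresponds to finite environments and the second to
countable ones (Theorem~\ref{thm:main}). In the countable case, almost-sure
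reachability in one-counter environments already determines the preservation of
all almost-sure Borel properties (Theorem~\ref{thm:counter}).

\item For MDP components in MDP environments, refinement is EXPTIME-complete if
the environments are finite and undecidable if they are countable
(Theorems~\ref{thm:exp} and~\ref{thm:undec}). Thus the adversary in the
environment is what makes the problem tractable.

\item On alternating MDPs, the first mode for $\qctl$ is combined simulation with
matching action names. For positive-probability LTL, a single two-state
assumption expresses almost-sure termination, whereas combined and strong
simulation need assumptions of unbounded size (Section~\ref{sec:ag}).
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{l|l|l|l}
\hline
Components & Environments & Characterization & Complexity\\
\hline
finite games & finite games & eventual simulation, supports & polynomial\\
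finite games & countable games & eventual simulation, weights & polynomial\\
finite MDPs & finite MDPs & B\"uchi tests & EXPTIME-complete\\
finite MDPs & countable MDPs & -- & undecidable\\
\hline
\end{tabular}
\smallskip
\caption{Fully abstract refinement. Every row holds for $\qctl$, for almost-sure
LTL, and for positive-probability LTL.}
\label{tab:results}
\end{table}

\head{Related works.}
The closest works are~\cite{CCD14} and~\cite{CDFL09}. The latter studies the
equivalences induced by qualitative logics, without environments, and shows that
they are not local on non-alternating MDPs. Full abstraction is known for
\emph{quantitative} observations: trace distributions~\cite{LSV07}, testing of
finite processes~\cite{DGHM08}, and pCTL~\cite{SZGN13}. Quantitative simulations
for stochastic games appear in~\cite{dAMRS08,SK14}. We know of no earlier
characterization or decision procedure for the qualitative precongruences studied
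here.

Simulation games with liveness conditions go back to fair
simulation~\cite{HKR02}. End-component simulation~\cite{HPSSTW20} uses the
recurrent behavior of finite chains, as a sufficient condition for an automaton to
be good for MDPs. The idea that two random processes need to agree only after a
finite prefix also underlies the distance-one problem for labeled Markov
chains~\cite{CK14}. Our ranks follow the fixpoint formulas for almost-sure
winning~\cite{dAH00}. The exponential upper bound is a form of partial model
checking~\cite{And95}, and the undecidability proof adapts the reduction
of~\cite{FKS20} for quantitative trace refinement.

\head{Organization of the paper.}
Section~\ref{sec:defn} defines games, logics, and refinement.
Section~\ref{sec:sim} introduces eventual simulation and computes it.
Section~\ref{sec:char} proves full abstraction, Section~\ref{sec:mdp} treats MDP
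environments, and Section~\ref{sec:ag} returns to assume-guarantee reasoning.

\section{Stochastic Games and Qualitative Logics}
\label{sec:defn}

\noindent{\bf Notations.}
All distributions have finite support. We write $\supp(\mu)$ for the support of
$\mu$, $\Ex_\mu f$ for the expectation of $f$, and $\mu\times\rho$ for the product
distribution. A distribution is \emph{Dirac} if its support is a singleton.

\subsection{Stochastic Games}

\head{Games and MDPs.}
A \emph{game} $G=(S,A,\Mov,\mathcal{L})$ consists of
\begin{itemize}
\item a countable set $S$ of states and a finite set $A$ of actions;
\item a finite set $\Mov(s)$ of \emph{moves} for every state $s$, where a move $m$
has an action $\act(m)\in A$ and a finite non-empty set of distributions on $S$;
\item a labeling $\mathcal{L}$ of the states by subsets of a finite set of atomic
propositions.
\end{itemize}
We write $\mu\in m$ for the distributions of $m$, and $\conv(m)$ for the set of
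their convex combinations. Several moves may have the same action. An \emph{MDP}
is a game in which every move has one distribution. A game is \emph{finite} if $S$
is finite and all probabilities are rational. Its size $|G|$ is $|S|$ plus the
total size of the supports. Probabilities are encoded in binary.

\head{Plays and strategies.}
In state $s$, Player~1 picks $m\in\Mov(s)$, then Player~2 picks $\mu\in m$, and
the next state is drawn from $\mu$. If $\Mov(s)=\emptyset$, the play is
\emph{stuck}. A strategy maps the history of states, moves, and distributions to a
distribution over the available choices. Private random memory adds no power,
since one can condition on the history. Strategies $\sigma$ of Player~1 and
$\theta$ of Player~2 induce a measure $\Pr_s^{\sigma,\theta}$ on the plays from
$s$.

\head{Objectives.}
An \emph{objective} is a Borel set $\Phi\subseteq S^\omega$. In particular, a
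stuck play is lost by Player~1. We define
\[
\begin{array}{ll}
s\models\quant{\Al}\Phi & \text{ iff }\ \exists\sigma\,\forall\theta:\
\Pr_s^{\sigma,\theta}(\Phi)=1,\\[2pt]
s\models\quant{\Po}\Phi & \text{ iff }\ \exists\sigma\,\forall\theta:\
\Pr_s^{\sigma,\theta}(\Phi)>0,
\end{array}
\]
and call such a $\sigma$ a \emph{witness}. A \emph{spoiler} is a strategy $\theta$
that makes the probability less than~1 (for $\Al$), or equal to~0 (for $\Po$),
against every $\sigma$. The letter $\kappa$ ranges over $\{\Al,\Po\}$. We use the
following known results.
\begin{description}
\item[(F1)] For every game, state, objective, and $\kappa$ there is a witness or a
spoiler. This is \cite[Theorem~2]{KMSW17}, applied for $\Po$ with the players
exchanged.
\item[(F2)] In finite games with parity objectives, both players have pure
memoryless strategies that are optimal from every state~\cite{CJH04}. So in a
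finite game with an $\omega$-regular objective, witnesses and spoilers can be
taken pure and memoryless on the product with a deterministic parity automaton.
We use the convention that the highest recurring priority must be even.
\item[(F3)] A run of a finite Markov chain almost surely enters a bottom strongly
connected component (BSCC) and visits all its states infinitely often. An
\emph{end component} of a finite MDP is a non-empty set of states, each with a
non-empty set of choices, that is closed and strongly connected under these
choices. For every reachable end component, some strategy visits exactly its
states infinitely often with positive probability~\cite{CY95,dA97}.
\end{description}

\head{Parallel composition.}
Let $G$ and $C$ have state sets $S,S_C$ and action sets $A,A_C$. The game
$G\parallel C$ has states $S\times S_C$ and actions $A\cup A_C$. The label of
$(s,c)$ is the union of the two labels. The moves at $(s,c)$ are as follows.
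\begin{itemize}
\item Moves $m$ of $s$ and $k$ of $c$ with the same action form a move $(m,k)$
with that action and with the distributions $\mu\times\rho$, for $\mu\in m$ and
$\rho\in k$.
\item A move of one side is \emph{private} if its action is not in the action set
of the other side. It is executed alone, and the other side keeps its state.
\end{itemize}
Up to isomorphism, composition is associative and commutative. The unlabeled
one-state MDP without actions is its unit.

\subsection{Qualitative Logics and Refinement}

\head{Syntax and semantics.}
We use the logic $\qctl$ of~\cite{CCD14}. Its state formulas $\psi$ and path
formulas $\varphi$ are
\[
\psi::=q\mid\neg q\mid\psi\vee\psi\mid\psi\wedge\psi\mid\quant{\kappa}\varphi,
\qquad
\varphi::=\psi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi
\mid\varphi\,\mathcal{U}\,\varphi\mid\varphi\,\mathcal{W}\,\varphi,
\]
where $q$ is an atomic proposition. Next, until, weak until, and the derived
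operators $\Box$ and $\Diamond$ have their usual meaning on infinite plays, so
every path formula defines an objective. An \emph{LTL formula} is a path formula
without quantifiers.

\head{Logic fragments.}
The letter $\calf$ denotes one of three fragments: $\qctl$ itself; $\Al$-LTL, the
formulas $\quant{\Al}\varphi$ with $\varphi$ in LTL; or $\Po$-LTL, defined in the
same way. The first has both quantifiers and the others have one.

\head{Refinement.}
Let $G$ and $G'$ have the same action set $A$, and state sets $S$ and $S'$. Let
$\cale$ be a class of games, called \emph{environments}. For $s\in S$ and
$t\in S'$ we define
\[
s\sqsubseteq^{\cale}_{\calf}t\quad\text{iff}\quad
\forall C\in\cale\ \forall c\in S_C\ \forall\psi\in\calf:\
(s,c)\models\psi\ \Rightarrow\ (t,c)\models\psi .
\]
A triple $(C,c,\psi)$ that violates the implication \emph{distinguishes} the pair
$(s,t)$. We consider the classes $\mathsf{FG}$ and $\mathsf{CG}$ of finite and
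countable games, and $\mathsf{FM}$ and $\mathsf{CM}$ of finite and countable MDPs.
Each contains the unit and is closed under composition. Hence
$\sqsubseteq^{\cale}_{\calf}$ is the coarsest preorder that preserves $\calf$ and
is preserved by composition with members of $\cale$. For deadlock-free MDPs,
refinement for $\Po$-LTL transfers every statement ``$\varphi$ holds almost surely
under all schedulers'' from $G'\parallel C$ to $G\parallel C$.

\begin{remark}
\label{rem:normal}
We use two normalizations, which preserve the class and the fragment.
First, we always assume $A\subseteq A_C$: a missing action can be added as a
self-loop at every state of $C$, which leaves the composition unchanged.
Second, a distinguishing environment can be made \emph{non-blocking}, meaning that
every state has a private move. Add a sink with a fresh proposition
$\mathit{stop}$ and a private move from every state to the sink, and conjoin
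$\Box\neg\mathit{stop}$ to the path formula under every quantifier. The new move
always loses, so truth at the old states is unchanged.
\end{remark}

\section{Eventual Simulation Relation Computation}
\label{sec:sim}

From now on $G$ and $G'$ are finite games with the same action set $A$.

\head{Comparing distributions.}
Let $Y\subseteq S\times S'$, and let $\mu$ and $\nu$ be distributions on $S$ and
$S'$. The pair $(\mu,\nu)$
\begin{itemize}
\item is \emph{$\Al$-covered} by $Y$ if every $v\in\supp(\nu)$ has some
$u\in\supp(\mu)$ with $(u,v)\in Y$;
\item is \emph{$\Po$-covered} by $Y$ if every $u\in\supp(\mu)$ has some
$v\in\supp(\nu)$ with $(u,v)\in Y$;
\item \emph{meets} $Y$ if $\supp(\mu)\times\supp(\nu)$ intersects $Y$.
\end{itemize}
In \emph{support mode}, $(\mu,\nu)$ is \emph{matched} by $Y$ if it is covered in
both ways. In \emph{weight mode}, it is \emph{matched} by $Y$ if some distribution
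on $Y$ has marginals $\mu$ and $\nu$. These are the conditions that combined
simulation and strong simulation, respectively, impose on random choices.

\begin{definition}
Fix a mode. A relation $R\subseteq S\times S'$ is an \emph{eventual
$\kappa$-simulation} if related states have equal labels and there is a rank
function $r:R\to\mathbb{N}$ with the following property. Let $(s,t)\in R$ have
rank $i$. For every move $m$ of $s$ there is a move $m'$ of $t$ with the same
action such that, for every $\nu\in m'$, some $\mu\in\conv(m)$ satisfies one of
these conditions:
\begin{enumerate}
\item \emph{Match:} $(\mu,\nu)$ is matched by $R_{\le i}$.
\item \emph{Progress:} $(\mu,\nu)$ is $\kappa$-covered by $R$ and meets $R_{<i}$.
\end{enumerate}
Here $R_{\le i}$ and $R_{<i}$ are the sets of pairs of rank at most $i$ and less
than $i$. An \emph{eventual $\calf$-simulation} is a relation that is an eventual
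$\kappa$-simulation for every quantifier $\kappa$ of $\calf$, possibly with
different rank functions.
\end{definition}

\begin{example}
\label{ex:main}
Consider MDPs with one action and uniform distributions, which we denote by their
supports. Let $g,y,z$ be sinks with distinct labels, and let $s$ and $t$ share a
fourth label. Give $s$ the move $\{y,g\}$, and give $t$ the moves $\{y\}$ and
$\{y,g,z\}$. No move of $t$, and no mixture of them, matches the move of $s$.
Nevertheless $\{(s,t),(y,y),(g,g)\}$ is an eventual $\qctl$-simulation in both
modes. Give $(s,t)$ rank~1 and the other pairs rank~0. Then the first move of $t$
makes progress for $\Al$, and the second makes progress for $\Po$.

Now replace $y$ by a self-loop, so that $s$ has the move $\{s,g\}$ and $t$ has the
moves $\{t\}$ and $\{t,g,z\}$. Each way of covering is still provided by some move
of $t$, which is all that the step-wise conditions of combined simulation ask.
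But $\quant{\Al}\Diamond g$ holds at $s$ and fails at $t$. \qed
\end{example}

\head{Fixpoint characterization.}
For $X,Y,Z\subseteq S\times S'$, let $\Step_\kappa(Z,X,Y)$ be the set of
$(s,t)\in Z$ such that for every move $m$ of $s$ there is a move $m'$ of $t$ with
the same action for which
\[
\forall\nu\in m'\ \exists\mu\in\conv(m):\quad
\begin{array}{l}
(\mu,\nu)\text{ is matched by }Y,\text{ or}\\
(\mu,\nu)\text{ is $\kappa$-covered by $Z$ and meets $X$.}
\end{array}
\]
This operator is monotone in all three arguments. Let
\[
\Rank_\kappa(Z)=\lfp X.\ \gfp Y.\ \Step_\kappa(Z,X,Y).
\]

\begin{lemma}
\label{lem:fix}
A relation $Z$ between equally labeled states is an eventual $\kappa$-simulation
iff $\Rank_\kappa(Z)=Z$.
\end{lemma}
\begin{proof}
Let $X_0=\emptyset$ and $X_{i+1}=\gfp Y.\,\Step_\kappa(Z,X_i,Y)$. These sets
increase to $\Rank_\kappa(Z)\subseteq Z$. If their union is $Z$, then
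$r(p)=\min\{i\mid p\in X_{i+1}\}$ is a rank function. Conversely, a rank function
satisfies $Z_{\le i}\subseteq\Step_\kappa(Z,Z_{<i},Z_{\le i})$, and induction
gives $Z_{\le i}\subseteq X_{i+1}$. \qed
\end{proof}

\begin{theorem}
\label{thm:alg}
For finite games $G,G'$, every fragment $\calf$, and both modes, there is a
largest eventual $\calf$-simulation, and it is computable in polynomial time. In
support mode it is computable by a graph algorithm in time $O(n^2\,|G|\,|G'|)$,
where $n=|S|\,|S'|$.
\end{theorem}
\begin{proof}
Start with the set $Z$ of all equally labeled pairs. Replace $Z$ by the
intersection of the sets $\Rank_\kappa(Z)$, over the quantifiers of $\calf$, until
it is stable. By monotonicity and Lemma~\ref{lem:fix}, the result is the largest
eventual $\calf$-simulation. The innermost fixpoint is computed $O(n^2)$ times.

It remains to search for $\mu\in\conv(m)$, given $m$ and $\nu$. For $\Al$-progress
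the uniform mixture of all of $m$ is a best choice. A mixture is $\Po$-covered iff
all its constituents are. So for $\Po$-progress a best choice is the uniform
mixture of all $\mu\in m$ such that $(\mu,\nu)$ is $\Po$-covered by $Z$. The same
holds for a match in support mode, with $Y$ in place of $Z$. A match in weight
mode is a linear feasibility problem, whose unknowns are the coefficients of the
mixture and the distribution on $Y$.

In support mode, for fixed $Z$ and $X$, these tests form a monotone Boolean
circuit in $Y$. It has $O(|\supp(\mu)|\,|\supp(\nu)|)$ wires for each pair of
distributions of $G$ and $G'$, and so $O(|G|\,|G'|)$ in total. Its greatest
fixpoint is found in linear time by propagating the value false, with one counter
per gate. \qed
\end{proof}

\section{Characterization of Refinement in Game Environments}
\label{sec:char}

In this section we show that refinement in game environments is the largest
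eventual simulation.

\subsection{Soundness}

Let $R\subseteq S\times S'$. Objectives $\Phi$ of $G\parallel C$ and $\Phi'$ of
$G'\parallel C$ are \emph{$R$-compatible} if $(s_i,c_i)_{i\ge0}\in\Phi$ and
$(s_i,t_i)\in R$ for all $i$ imply $(t_i,c_i)_{i\ge0}\in\Phi'$.

\begin{lemma}
\label{lem:transfer}
Let $R$ be an eventual $\kappa$-simulation, $C$ a countable game, and $\Phi,\Phi'$
$R$-compatible objectives. In support mode assume also that $C$ is finite and that
the objectives are $\omega$-regular. If $(s,t)\in R$ and
$(s,c)\models\quant{\kappa}\Phi$, then $(t,c)\models\quant{\kappa}\Phi'$.
\end{lemma}
\begin{proof}
Suppose not. By (F1) there is a witness $\sigma$ in $G\parallel C$, the
\emph{left} side, and a spoiler $\theta$ in $G'\parallel C$, the \emph{right}
side. In support mode we choose them as in (F2). One of the two strategies wins
with probability~1 against every opponent: $\sigma$ if $\kappa=\Al$, and $\theta$
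if $\kappa=\Po$. We call its side the \emph{shadow} side and the other one the
\emph{faithful} side. We will run both sides together, with the true probabilities
on the faithful side.

\smallskip\noindent\emph{Joint distributions.}
For every pair in $R$, of rank $i$ say, and every move $m$, fix an answer $m'$.
For every $\nu\in m'$, fix a mixture $\mu=\sum_l\lambda_l\mu_l$ of distributions
of $m$, and one of the two conditions that it satisfies. Define a distribution $w$
on $R\cap(\supp(\mu)\times\supp(\nu))$ as follows. For a match in weight mode, $w$
is the distribution on $R_{\le i}$ with marginals $\mu$ and $\nu$. Otherwise, $w$
divides the probability of each state on the faithful side evenly among its
partners in the other support. Partners are taken in $R_{\le i}$ for a match, and
in $R$ for progress. They exist by the covering conditions. For some fixed
$\varepsilon>0$ we have:
\begin{description}
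\item[(W1)] The marginal of $w$ on the faithful side is the distribution of that
side.
\item[(W2)] For a match, $w$ does not increase the rank. Its marginal on the
shadow side equals the distribution of that side in weight mode, and has the same
support in support mode.
\item[(W3)] For progress, $w$ decreases the rank with probability at least
$\varepsilon$.
\end{description}

\noindent\emph{The joint process.}
The process maintains a left and a right history. They end in $R$-related states
and in the same state of $C$. If the left side is stuck, the process stops.
Otherwise $\sigma$ picks a move.
\begin{itemize}
\item If it is a private move $k$ of $C$, the right side also plays $k$. Then
$\theta$ picks $\rho\in k$, and both sides record $\rho$ and the same successor
drawn from $\rho$.
\item If it is $(m,k)$, the right side plays $(m',k)$ and $\theta$ picks
$\nu\times\rho$. We draw the next pair $(u,v)$ from $w$ and, independently, the
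next state of $C$ from $\rho$. With probability $\lambda_l\mu_l(u)/\mu(u)$ the
left history records $\mu_l\times\rho$ as the choice of Player~2.
\end{itemize}
Every finite left history that occurs has positive probability under $\sigma$ and
some opponent, and likewise on the right for $\theta$. In particular, the process
never stops if $\kappa=\Al$.

\smallskip\noindent\emph{Step 1: the faithful side.}
By (W1), the faithful side is distributed as a true play of its strategy against
an opponent who keeps the rest of the process in private memory. For the left side
this uses that $(l,u)$ has probability $\lambda_l\mu_l(u)$ when the left marginal
of $w$ is $\mu$, so that $l$ may as well be drawn first. Hence, with positive
probability, the right play is outside $\Phi'$ if $\kappa=\Al$, and the left play
is in $\Phi$ if $\kappa=\Po$. By compatibility, in both cases the event
\[
E:\ \text{the process is infinite and the strategy of the shadow side loses}
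\]
has positive probability. We now show that it has probability~0.

\smallskip\noindent\emph{Step 2: progress steps.}
Let all ranks be less than $d$. After any history, with probability at least
$\varepsilon^d$, each of the next $d$ progress steps decreases the rank if it
occurs. Other steps never increase the rank, so in this event fewer than $d$
further progress steps occur. Thus $jd$ progress steps occur with probability at
most $(1-\varepsilon^d)^j$, and almost surely there are finitely many.

\smallskip\noindent\emph{Step 3 in weight mode.}
Fix a finite joint history $h$ of positive probability. The strategy of the shadow
side still wins with probability~1 after its part of $h$. Continue the process
from $h$ with one change: at the first progress step or stop, discard the faithful
side, and continue the shadow side with true probabilities and an arbitrary
opponent. By (W2) and the argument of Step~1, the shadow side is now a true
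continuation of its history. So the event that $h$ occurs, no progress step
follows, and $E$ holds has probability~0. There are countably many $h$, and Step~2
gives $\Pr(E)=0$.

\smallskip\noindent\emph{Step 3 in support mode.}
Together with the states of the two parity automata, the process is a finite
Markov chain. Consider a reachable BSCC in which the process does not stop. By
Step~2 it has no progress step. Project it to the shadow side, keeping the choices
of the opponent that occur in it. By (W2) the projection contains all successors
of these choices. So it is a reachable end component of the MDP obtained by fixing
the strategy of the shadow side. That strategy wins with probability~1, so by (F3)
the highest priority of the end component is winning for it. Almost every run in
the BSCC visits all its states infinitely often. Hence $\Pr(E)=0$. \qed
\end{proof}

\begin{lemma}
\label{lem:sound}
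An eventual $\calf$-simulation is contained in $\sqsubseteq^{\mathsf{FG}}_\calf$
in support mode, and in $\sqsubseteq^{\mathsf{CG}}_\calf$ in weight mode.
\end{lemma}
\begin{proof}
Let $R$ be the relation, and fix $C$. We show by induction on $\psi$ that
$(s,c)\models\psi$ implies $(t,c)\models\psi$, for all $(s,t)\in R$ and all $c$.
Literals and Boolean connectives are immediate. For $\quant{\kappa}\varphi$, the
state subformulas of $\varphi$ are preserved by the induction hypothesis, and all
path operators are monotone. So the two objectives defined by $\varphi$ are
$R$-compatible. They are $\omega$-regular if $C$ is finite, and
Lemma~\ref{lem:transfer} applies. \qed
\end{proof}

\subsection{Completeness}
\label{sec:complete}

Let $R$ be $\sqsubseteq^{\mathsf{FG}}_\calf$ in support mode and
$\sqsubseteq^{\mathsf{CG}}_\calf$ in weight mode, and let $\kappa$ be a quantifier
of $\calf$. We show that $R$ is an eventual $\kappa$-simulation.

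If $(s,t)\in R$, then $s$ and $t$ have equal labels: use an environment that
blocks $A$ and has a private self-loop. Moreover, every action available at $s$ is
available at $t$: use an environment that offers only this action and then loops
privately, with the formula $\quant{\kappa}\mathsf{true}$.

For every $p=(u,v)\notin R$, fix an environment $C_p$, a state $c_p$, and a path
formula $\varphi_p$ with
\begin{equation}
\label{eq:exit}
(u,c_p)\models\quant{\kappa}\varphi_p
\qquad\text{and}\qquad
(v,c_p)\not\models\quant{\kappa}\varphi_p .
\end{equation}
For the LTL fragments these exist by definition, with $\varphi_p$ in LTL. For
$\qctl$, take a non-blocking distinguishing environment and let $\varphi_p$ be the
distinguishing state formula.

\head{Levels and queries.}
Let $X=\Rank_\kappa(R)$ and $N=R\setminus X$. By Lemma~\ref{lem:fix} we must show
that $N$ is empty. Suppose it is not. The sets $Y_0=R$ and
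$Y_{j+1}=\Step_\kappa(R,X,Y_j)$ decrease to $X$. The \emph{level} $j(p)$ of
$p\in N$ is the index with $p\in Y_{j(p)}\setminus Y_{j(p)+1}$.

For $p=(s,t)\in N$, choose a move $m_p$ of $s$ that has no answer in
$\Step_\kappa(R,X,Y_{j(p)})$. A \emph{query of $p$} is a pair $e=(p,m')$, where
$m'$ is a move of $t$ with the action of $m_p$. Every $p\in N$ has a query. For
each query there is $\nu_e\in m'$ such that, for all $\mu\in\conv(m_p)$:
\begin{description}
\item[(N1)] $(\mu,\nu_e)$ is not matched by $Y_{j(p)}$;
\item[(N2)] if $(\mu,\nu_e)$ is $\kappa$-covered by $R$, then it does not meet
$X$.
\end{description}

\head{The distinguishing environment.}
An environment cannot read the state of its component. We therefore let Player~1
name a state of $G$ and Player~2 a state of $G'$. The states of $C$ are the pairs
in $R$, the queries, and disjoint copies of the environments $C_p$. We identify
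each pair $p\notin R$ with $c_p$. The new moves are as follows.
\begin{itemize}
\item A pair $p\in N$ has one move, with action $\act(m_p)$. Its distributions are
the Dirac distributions on the queries of $p$.
\item A query $e$ of $p$ has a private move for every
$u\in\bigcup_{\mu\in m_p}\supp(\mu)$. Its distributions are the Dirac
distributions on the pairs $(u,v)$ with $v\in\supp(\nu_e)$.
\item A pair in $X$ has a private self-loop.
\end{itemize}
The \emph{core} consists of $N$ and the queries. Every pair and every query $x$
gets a fresh proposition $\atp_x$. We write $\mathit{core}$ and $\atp_X$ for the
corresponding disjunctions. The environment starts in some $p_0=(s_0,t_0)\in N$,
with $G$ in $s_0$ or with $G'$ in $t_0$.

In $G\parallel C$, Player~1 is \emph{honest} if she plays $m_p$ at $p$, and names
the current state of $G$ at every query. Then the first component of every pair
reached is the current state of $G$. In $G'\parallel C$, Player~2 is \emph{honest}
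if he answers a move $m'$ at $p$ by the query $e=(p,m')$ and the distribution
$\nu_e$, and names the current state of $G'$ at every query. Then the second
component of every pair reached is the current state of $G'$. In both cases the
play cannot get stuck in the core.

The next lemma shows that, from an infinite play in the core, one can tell which
player was honest.

\begin{lemma}
\label{lem:sep}
In weight mode, extend the core by a suitable integer counter that does not affect
the available moves. Then in both modes there is an LTL formula $\chi$ such that,
against every opponent:
\begin{enumerate}
\item in $G\parallel C$ with Player~1 honest, almost every play that stays in the
core satisfies $\chi$;
\item in $G'\parallel C$ with Player~2 honest, almost every play that stays in the
core violates $\chi$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Support mode.}
For a play and a query $e$, let $I_e$ be the set of pairs that directly follow $e$
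infinitely often. Let $\chi$ say that, for every $p\in N$ and every query $e$ of
$p$, either $I_e$ is empty or its first components form the support of some
$\mu\in\conv(m_p)$. This is a Boolean combination of formulas
$\Box\Diamond(\atp_e\wedge\bigcirc\atp_{p'})$.

In case~1, if Player~2 picks $\mu\in m_p$ together with $e$ infinitely often, then
almost surely every $u\in\supp(\mu)$ is named at $e$ infinitely often. So the
first components of $I_e$ form the union of the supports of these $\mu$, and
$\chi$ holds.

In case~2, for the same reason, the second components of every non-empty $I_e$
almost surely form $\supp(\nu_e)$. Let $p$ have the least level among the pairs
visited infinitely often, and let $e$ be a query of $p$ visited infinitely often.
Then $\emptyset\ne I_e\subseteq Y_{j(p)}$. If $\chi$ held, then $(\mu,\nu_e)$
would be matched by $I_e$ for some $\mu\in\conv(m_p)$, contrary to (N1).

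\smallskip\noindent\emph{Weight mode.}
Let $e$ be a query of $p$. By (N1), the polytope $\conv(m_p)\times\{\nu_e\}$ is
disjoint from the cone generated by the vectors $(\mathbf{1}_u,\mathbf{1}_v)$ with
$(u,v)\in Y_{j(p)}$. So some rational linear form $(a,b)\mapsto f_e\cdot a-g_e\cdot b$
is positive on the polytope and non-positive on the cone. After adding a common
constant to $f_e$ and $g_e$ and scaling, we have $f_e:S\to\mathbb{Z}$ and
$g_e:S'\to\mathbb{Z}$ with
\[
f_e(u)\le g_e(v)\ \text{ for }(u,v)\in Y_{j(p)},\qquad
\Ex_\mu f_e\ge1\ \text{ for }\mu\in m_p,\qquad
\Ex_{\nu_e}g_e\le-2 .
\]
Let $B\ge1$ be an integer that bounds all differences $f_e(u)-g_e(v)$ from above.
Let $J$ be the largest level, and put $W(p)=B^{J-j(p)}$. The counter starts at~0.
A step from a query $e$ of $p$ to a pair $p'=(u,v)\in N$ adds $W(p)f_e(u)$ to it.
A fresh proposition $\mathit{pos}$ marks positive values, and
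$\chi=\Diamond\Box\mathit{pos}$.

In case~1, the terms $W(p)f_e(u)$ are bounded, and their conditional expectation
given the past is at least~1. By the strong law for bounded martingale
differences, the counter almost surely tends to $+\infty$ if the play stays in the
core.

For case~2, every such step satisfies
\[
W(p)f_e(u)\ \le\ W(p)g_e(v)+W(p').
\]
Indeed, if $j(p')\ge j(p)$, then $p'\in Y_{j(p)}$ and $f_e(u)\le g_e(v)$.
Otherwise $W(p')\ge B\,W(p)$. Now sum over a path
$p_0e_0p_1\cdots e_{n-1}p_n$ in the core, where $p_{i+1}=(u_i,v_i)$. The counter
at $p_n$ is at most
\begin{equation}
\label{eq:drift}
B^J+\sum_{i<n}W(p_i)\bigl(g_{e_i}(v_i)+1\bigr).
\end{equation}
Since Player~2 is honest, $v_i$ is drawn from $\nu_{e_i}$. So the terms of this
sum are bounded and have conditional expectation at most $-1$. The counter almost
surely tends to $-\infty$ if the play stays in the core. \qed
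\end{proof}

\begin{lemma}
\label{lem:complete}
The relation $R$ is an eventual $\kappa$-simulation.
\end{lemma}
\begin{proof}
With $C$ and $\chi$ as above, let
\[
\varphi_{\Po}=(\Box\mathit{core}\wedge\chi)\ \vee\
\bigvee_{p\notin R}\mathit{core}\ \mathcal{U}\ (\atp_p\wedge\varphi_p),
\qquad
\varphi_{\Al}=\varphi_{\Po}\vee\Diamond\atp_X .
\]
The formula $\quant{\kappa}\varphi_\kappa$ is in $\calf$, and $C$ is finite in
support mode. We show that the formula holds at $(s_0,p_0)$ and fails at
$(t_0,p_0)$. This contradicts $p_0\in R$, and hence proves $N=\emptyset$.

\smallskip\noindent\emph{The case $\kappa=\Al$.}
In $G\parallel C$, Player~1 is honest, and switches to the witness given by
\eqref{eq:exit} when a pair outside $R$ is reached. By Lemma~\ref{lem:sep} she
wins with probability~1.

Suppose that she has a witness in $G'\parallel C$, and play it against the honest
Player~2. By \eqref{eq:exit}, no pair outside $R$ is reached with positive
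probability. Consider a query $e$ of $p$ that is reached with positive
probability. Every $v\in\supp(\nu_e)$ is then the state of $G'$ with positive
probability, and Player~1 must name some $u$ with $(u,v)\in R$. So $(\mu,\nu_e)$
is $\Al$-covered by $R$, where $\mu$ is the uniform mixture of $m_p$. By (N2), no
successor of $e$ is in $X$. Hence the play almost surely stays in the core and
violates $\chi$, a contradiction.

\smallskip\noindent\emph{The case $\kappa=\Po$.}
In $G'\parallel C$, Player~2 is honest, and switches to the spoiler given by
\eqref{eq:exit} and (F1) when a pair outside $R$ is reached. By
Lemma~\ref{lem:sep}, $\varphi_\Po$ has probability~0.

Suppose that he has a spoiler in $G\parallel C$. Play it against the honest
Player~1, who switches to the witnesses given by \eqref{eq:exit}. Then no pair
outside $R$ is reached with positive probability. Suppose that, with positive
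probability, Player~2 picks $\mu\in m_p$ together with a query $e$. Every
$u\in\supp(\mu)$ is then named with positive probability, and he must name some
$v\in\supp(\nu_e)$ with $(u,v)\in R$. So $(\mu,\nu_e)$ is $\Po$-covered by $R$,
and by (N2) the next pair is not in $X$. Hence the play almost surely stays in the
core and satisfies $\chi$, a contradiction. By (F1), Player~1 has a witness. \qed
\end{proof}

Lemmas~\ref{lem:sound} and~\ref{lem:complete} and Theorem~\ref{thm:alg} give our
main result.

\begin{theorem}
\label{thm:main}
Let $G,G'$ be finite games with the same action set, and let $\calf$ be $\qctl$,
$\Al$-LTL, or $\Po$-LTL. Then $\sqsubseteq^{\mathsf{FG}}_\calf$ is the largest
eventual $\calf$-simulation in support mode, and
$\sqsubseteq^{\mathsf{CG}}_\calf$ is the largest one in weight mode. Both
relations are computable in polynomial time.
\end{theorem}

\subsection{Reachability and One Counter Suffice}

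A \emph{one-counter environment} is a game with only Dirac distributions, whose
states consist of an integer and one of finitely many control states. Labels
depend on the control state. Transitions are given by finitely many rules, which
may compare the integer with a constant, add a constant to it, or set it to a
constant.

\begin{theorem}
\label{thm:counter}
For states $s,t$ of finite games with the same action set, the following are
equivalent.
\begin{enumerate}
\item The pair $(s,t)$ is in an eventual $\Al$-simulation in weight mode.
\item For every countable game $C$, state $c$, and Borel set $\Lambda$ of label
sequences, $(s,c)\models\quant{\Al}\Lambda$ implies
$(t,c)\models\quant{\Al}\Lambda$.
\item The implication in~2 holds for all one-counter environments and all
objectives $\Diamond\beta$ with $\beta$ propositional.
\end{enumerate}
The same holds for $\Po$, with $\Box\neg\beta$ in place of $\Diamond\beta$.
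\end{theorem}
\begin{proof}
Lemma~\ref{lem:transfer} gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.
For $3\Rightarrow1$, repeat Section~\ref{sec:complete} with $R$ the relation
defined by~3. The two tests for labels and actions have the required form. Now
each $C_p$ is a one-counter environment, and $\varphi_p$ is $\Diamond\beta_p$ or
$\Box\neg\beta_p$.

Fix a threshold $T$ and add a state $\mathit{end}$ with a private self-loop. A
step into $N$ is redirected to $\mathit{end}$ if it brings the counter to at least
$T$ (for $\Al$), or to at most $-T$ (for $\Po$). Steps to pairs outside $N$ are
not redirected, and entering $C_p$ sets the counter to its value at $c_p$. Let
$\beta$ hold at $\mathit{end}$, on $X$, and in each copy $C_p$ wherever $\beta_p$
holds. We use the objective $\Diamond\beta$ for $\Al$, and $\Box\neg\beta$ for
$\Po$.

Consider the two cases of Lemma~\ref{lem:complete}. The first half of each case
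still applies, because the counter almost surely crosses the threshold unless the
play leaves the core earlier. The second half still shows that the supposed
witness or spoiler reaches no pair outside $N$. It must therefore reach
$\mathit{end}$ almost surely.

By \eqref{eq:drift} for $\Al$, and directly for $\Po$, this requires a sum of
bounded terms with conditional expectations at most $-1$ to reach $T'=T-B^J$. Let
$D$ bound the deviation of each term from its conditional expectation. For $T'>0$,
Azuma's inequality bounds the probability of this event by
\[
\sum_{n\ge1}\exp\Bigl(-\frac{(T'+n)^2}{2nD^2}\Bigr)
\ \le\ e^{-T'/D^2}\sum_{n\ge1}e^{-n/(2D^2)} .
\]
The bound does not depend on the strategy and is less than~1 for large $T$, a
contradiction. \qed
\end{proof}

\section{Refinement in MDP Environments}
\label{sec:mdp}

The distinguishing environment of Section~\ref{sec:complete} needs Player~2 to
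name the state of $G'$. In this section $G$, $G'$, and the environments are all
MDPs, so there is no such player.

\subsection{Upper Bound for Finite Environments}

Let $H$ be the disjoint union of $G$ and $G'$. In this subsection $S$ is the state
set of $H$, and $\sqsubseteq$ is the preorder $\sqsubseteq^{\mathsf{FM}}_\calf$ on
$S$. Let $R_0$ relate the states with equal labels. As before,
${\sqsubseteq}\subseteq R_0$.

\head{B\"uchi tests.}
Let $R\subseteq R_0$ be a preorder. An \emph{$R$-test} is a finite directed graph
in which some nodes are \emph{accepting}. Every node $x$ has a type in
$\{\mathit{choice},\mathit{coin}\}\cup A$, and a \emph{guard}
$\Gamma(x)\subseteq S$ that is upward closed under $R$. The test defines an MDP on
the pairs $(s,x)$. The play is stuck if $s\notin\Gamma(x)$ or $x$ has no
successor. Otherwise:
\begin{itemize}
\item at a choice node, Player~1 picks a successor of $x$;
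\item at a coin node, a successor of $x$ is drawn uniformly;
\item at a node of type $a\in A$, Player~1 picks a successor of $x$ and a move of
$s$ with action $a$, and this move is executed.
\end{itemize}
The state $s$ \emph{$\kappa$-passes} $x$ if
$(s,x)\models\quant{\kappa}\Box\Diamond\mathit{acc}$, where $\mathit{acc}$ marks
the accepting nodes. Let $R^+$ consist of the pairs $(s,t)\in R$ such that, for
every quantifier $\kappa$ of $\calf$, every node of an $R$-test that is
$\kappa$-passed by $s$ is $\kappa$-passed by $t$. It is again a preorder.

\begin{lemma}
\label{lem:totest}
Let $C$ be a finite MDP with a state $c$, and let $\Phi$ be an $\omega$-regular
objective of $H\parallel C$ that is $R$-compatible with itself. There is a node
$x$ of an $R$-test such that, for all $s$ and $\kappa$, the state $s$
$\kappa$-passes $x$ iff $(s,c)\models\quant{\kappa}\Phi$.
\end{lemma}
\begin{proof}
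Take a deterministic parity automaton for $\Phi$. The test has choice nodes
$(c,q,d)$, where $c$ is a state of $C$, $q$ is a state of the automaton, and $d$
is $\bot$ or an even priority. At such a node Player~1 picks a state $u\in S$, a
move $k$ of $c$, and a value $d'$, with $d'=d$ unless $d=\bot$. Let $q'$ be the
successor of $q$ on the letter $(u,c)$. If $d'\ne\bot$, the choice is allowed only
if $q'$ has priority at most $d'$.

The choice leads to a node with guard $\{v\mid(u,v)\in R\}$, which is accepting
iff $q'$ has priority $d'$. This node is a choice node if $k$ is private, and has
type $\act(k)$ otherwise. Its only successor is a coin node, whose successors are
the nodes $(c',q',d')$ with $c'$ in the support of $k$. All other guards are $S$.
Let $x=(c,q_0,\bot)$, where $q_0$ is initial.

Almost-sure and positive winning of B\"uchi objectives in finite MDPs depend only
on supports, so we may give the coin nodes the probabilities of $C$. A strategy in
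the test then yields a strategy in $H\parallel C$. On an accepted play, the
sequence of letters $(u,c)$ is in $\Phi$, and every true state is $R$-above the
corresponding $u$. So the true play is in $\Phi$.

Conversely, take a witness for $\Phi$ as in (F2). Player~1 follows it and always
picks the true state as $u$. On entering a BSCC whose highest priority is even,
she sets $d$ to this priority. \qed
\end{proof}

\begin{lemma}
\label{lem:fromtest}
If $R=R_0$, or if $\calf=\qctl$ and ${\sqsubseteq}\subseteq R$, then
${\sqsubseteq}\subseteq R^+$.
\end{lemma}
\begin{proof}
Regard a test as a finite MDP environment, in which choice and coin nodes use a
private action and every node $x$ has a fresh proposition $\atp_x$. Suppose that
$\gamma_x$ is a state formula that holds at $(s,x)$ iff $s\in\Gamma(x)$. Then
$\kappa$-passing is expressed by
\[
\quant{\kappa}\Bigl(\Box\Diamond\mathit{acc}\ \wedge\
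\Box\bigwedge_x(\neg\atp_x\vee\gamma_x)\Bigr).
\]
If $R=R_0$, then $\gamma_x$ can be chosen propositional, so this formula is in
$\calf$.

In the other case, every pair with $u\in\Gamma(x)$ and $v\notin\Gamma(x)$ is
outside $R$. So it is distinguished by some $(C_{uv},c_{uv},\psi_{uv})$ with
$C_{uv}$ non-blocking. Add disjoint non-accepting copies of these environments,
mark $c_{uv}$ by a fresh proposition $\atp_{uv}$, and add a private move from
every node to every $c_{uv}$. These moves do not help with
$\Box\Diamond\mathit{acc}$. Put
\[
\gamma_x=\bigvee_{u\in\Gamma(x)}\ \bigwedge_{v\notin\Gamma(x)}
\quant{\Al}\bigcirc(\atp_{uv}\wedge\psi_{uv}).
\]
A state $s\in\Gamma(x)$ satisfies the disjunct for $u=s$. A state
$s\notin\Gamma(x)$ violates the conjunct for $v=s$ in every disjunct. \qed
\end{proof}

\begin{lemma}
\label{lem:mu}
Given $H$ and $R$, the preorder $R^+$ is computable in exponential time.
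\end{lemma}
\begin{proof}
Regard a test as a Kripke structure with propositions for the types, for
$\mathit{acc}$, and $\Gamma_s$ for ``$s$ is in the guard''. Let $Y=(Y_s)_{s\in S}$
and $X=(X_s)_{s\in S}$ be vectors of sets of nodes, and let $\mathsf{EX}$ and
$\mathsf{AX}$ be the two modalities. Define
\[
\begin{array}{rl}
\Pre_s(Y,X)=\Gamma_s\wedge\Bigl[&
\bigl(\mathit{choice}\wedge\mathsf{EX}(Y_s\wedge X_s)\bigr)\vee
\bigl(\mathit{coin}\wedge\mathsf{AX}\,Y_s\wedge\mathsf{EX}\,X_s\bigr)\\[3pt]
&\displaystyle\vee\bigvee_{m\in\Mov(s)}\Bigl(\act(m)\wedge\mathsf{EX}\bigl(
\bigwedge_{u\in\supp(m)}Y_u\wedge\bigvee_{u\in\supp(m)}X_u\bigr)\Bigr)\Bigr].
\end{array}
\]
It holds at $x$ iff Player~1 has a choice at $(s,x)$ with all successors in $Y$
and some successor in $X$. The almost-sure winning set of the B\"uchi objective in
a finite MDP is~\cite{dAH00}
\[
V^{\Al}=\gfp Y.\ \lfp X.\ \bigl((\mathit{acc}\wedge\Pre(Y,Y))\vee\Pre(Y,X)\bigr).
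\]
The positive winning set consists of the states that can reach it, that is,
$V^{\Po}=\lfp X.\,(V^{\Al}\vee\Pre(\mathsf{true},X))$.

So some node is $\kappa$-passed by $s$ and not by $t$ iff
$V^\kappa_s\wedge\neg V^\kappa_t$ has a finite model in which every reachable node
has exactly one type and an upward closed guard. This is a formula of the modal
$\mu$-calculus with simultaneous fixpoints, or equivalently an alternating parity
automaton, of polynomial size. Non-emptiness of such automata is decidable in
exponential time, and a non-empty automaton accepts a finite
structure~\cite{EJ99,Wil01}. \qed
\end{proof}

\begin{lemma}
\label{lem:upper}
The preorder $\sqsubseteq^{\mathsf{FM}}_\calf$ is computable in exponential time.
\end{lemma}
\begin{proof}
LTL objectives are $R_0$-compatible with themselves. So for the LTL fragments,
Lemmas~\ref{lem:totest} and~\ref{lem:fromtest} give ${\sqsubseteq}=R_0^+$.

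For $\qctl$, put $R_{i+1}=R_i^+$. The sequence reaches a fixpoint $R$ within
$|S|^2$ steps, and ${\sqsubseteq}\subseteq R$ by Lemma~\ref{lem:fromtest}. The
induction of Lemma~\ref{lem:sound} gives $R\subseteq{\sqsubseteq}$, with
Lemma~\ref{lem:totest} and $R=R^+$ in place of Lemma~\ref{lem:transfer}. The time
bound follows from Lemma~\ref{lem:mu}. \qed
\end{proof}

\subsection{Lower Bounds}

\head{Common setting.}
In both reductions $G$ is a fair coin. It has states $x_0,x_1$, labeled by the
bits $0,1$, and actions $\Sigma\cup\{\#\}$. Every action leads to each state with
probability $\frac12$. The MDP $G'$ has a sink $z$ that carries neither bit, and
each of its other states is labeled by one bit. Let $R$ relate $x_b$ to all states
labeled $b$. A play of $G'\parallel C$ that avoids $z$ has a \emph{visible part}:
the play of $G\parallel C$ with the same bits, actions, and behavior of $C$.

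To prove refinement for all three fragments, it suffices to prove the conclusion
of Lemma~\ref{lem:transfer} for $R$ and both quantifiers, by the induction of
Lemma~\ref{lem:sound}. By compatibility, we only need to make the visible part
belong to $\Phi$.

To refute refinement for all three fragments, it suffices to give an environment
and an LTL formula that has probability~1 with $G$ under some strategy, and
probability~0 with $G'$ under every strategy. These environments learn the current
bit from a \emph{report}, which is a private choice of Player~1. The formula
requires all reports to be true. No report is true at $z$.

\begin{theorem}
\label{thm:exp}
For finite MDPs and each of the three fragments $\calf$, deciding
$\sqsubseteq^{\mathsf{FM}}_\calf$ is EXPTIME-complete. Hardness holds even when
$G$ is a fair coin.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For hardness, take an alternating Turing
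machine with an input and $n$ tape cells, where $n$ is given in unary, that halts
on all branches. In each step the existential player picks a bit $i$ and then the
universal player picks a bit $b$. The transition depends on $i$, $b$, the control
state, and the scanned symbol. A head move off the tape leaves the head in place.
Acceptance is EXPTIME-complete~\cite{CKS81}.

Let $\Sigma$ consist of the pairs $(\gamma,i)$, where $\gamma$ is a tape symbol
that is claimed to be scanned. We check the tape cell by cell, in the spirit
of~\cite{Koz77}. A \emph{monitor} $d$ stores a cell index, the content of this
cell, the head position, and the control state. Let $d_1,\dots,d_n$ be the
monitors of the initial configuration. The states of $G'$ are $z$, a copy of $G$,
and the pairs $(d,b)$, labeled $b$. The moves at $(d,b)$ are as follows.
\begin{itemize}
\item Action $(\gamma,i)$ draws a fair bit $b'$. If the control state is halting,
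or the head is on the monitored cell and its content is not $\gamma$, the
successor is $x_{b'}$. Otherwise it is $(d',b')$, where $d'$ results from the
transition for $\gamma$, $i$, and $b'$.
\item If the control state is not accepting, $\#$ leads to $x_{b'}$ for a fair bit
$b'$.
\item If it is accepting, $\#$ has two moves, which both draw $\ell$ uniformly.
The \emph{reset} leads to $(d_\ell,0)$. The \emph{risky} move leads to $z$ with
probability $\frac12$, and otherwise to $(d_\ell,1)$.
\end{itemize}
Let $t=(d,0)$ for some monitor $d$ with an accepting control state. We claim that
$x_0$ refines $t$ iff the machine rejects.

\smallskip\noindent\emph{The machine accepts.}
The environment repeats the following forever: it plays $\#$ and then follows the
winning existential strategy, with true symbols, until the machine accepts. It
asks for a report after every shared action. This environment is finite. The
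formula says that all reports are true and that infinitely often $\#$ is followed
by the bit~1. With $G$ it has probability~1. With $G'$, true reports keep the
monitor accurate, so every $\#$ occurs in an accepting control state. The formula
then requires infinitely many risky moves, which lead to $z$ almost surely.

\smallskip\noindent\emph{The machine rejects.}
Let $C$ be finite, let $\Phi$ be $\omega$-regular, and let $\sigma$ be optimal in
$G\parallel C$ as in (F2). We include the state of the parity automaton in the
visible state. Suppose first that $\sigma$ wins almost surely from the current
visible state. In $G'\parallel C$, follow $\sigma$ on the visible part, and never
use the risky move. This gives a finite Markov chain. Its visible paths are paths
of the chain of $\sigma$, and all steps other than resets have the same visible
probabilities as in that chain. So a reachable BSCC without a reset projects onto
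a reachable BSCC of the chain of $\sigma$, which is winning.

Suppose that a BSCC contains a reset. Then, for some visible state $y$, it
contains $y$ paired with each of $d_1,\dots,d_n$. We extend $y$ to a visible path.
First follow private steps until $\sigma$ plays a shared action. This is possible
because a reset is reachable, and private steps do not involve the monitor. If the
configuration is not halting and the action is $(\gamma,i)$ with the true symbol
$\gamma$, choose the next bit by the winning universal strategy, and repeat. All
$n$ monitors remain accurate, and the $n$ corresponding states remain in the BSCC.

The computation is finite and never accepts. So eventually $\sigma$ claims a false
symbol, plays $\#$ in a non-accepting configuration, or acts in a rejecting one.
Some monitor then enters the copy of $G$, from which no reset is reachable. This
is a contradiction, so the visible part is almost surely in $\Phi$.

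If $\sigma$ wins only with positive probability, some finite path of its chain
leads to a state from which it wins almost surely. Using risky moves where
necessary, $G'\parallel C$ follows this path with positive probability, and then
continues as above. \qed
\end{proof}

\begin{theorem}
\label{thm:undec}
For finite MDPs and each of the three fragments $\calf$, the relation
$\sqsubseteq^{\mathsf{CM}}_\calf$ is undecidable, even when $G$ is a fair coin.
\end{theorem}
\begin{proof}
We adapt the reduction of~\cite[Theorem~3.1]{FKS20}. Take a probabilistic finite
automaton over $\Sigma$, and let $P(\alpha)$ be the probability that it accepts
the word $\alpha$. It is undecidable whether $P(\alpha)\ge\frac12$ for all
$\alpha$~\cite{Paz71}.

The states of $G'$ are $z$ and the pairs $(q,b)$, where $q$ is a state of the
automaton. An action in $\Sigma$ updates $q$ as the automaton does, and
independently draws a fair bit. The action $\#$ has a \emph{$0$-move} and a
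\emph{$1$-move}, which set the bit accordingly and draw $q$ from the initial
distribution. If the current $q$ is not accepting, the $1$-move is risky: with
probability $\frac12$ it leads to $z$ instead. Let $t=(q,0)$ for any $q$.

Suppose that $P(\alpha)<\eta<\frac12$ for some word $\alpha$ and rational $\eta$.
The environment plays $(\#\alpha)^\omega$. After each $\#$ it obtains a report $b$
and adds $b-\eta$ to a counter. The formula says that all reports are true and
that the counter is eventually always positive. With $G$ it has probability~1, by
the law of large numbers. With $G'$, almost every play that avoids $z$ has
finitely many risky moves. On almost every such play the upper frequency of the
report~1 is at most $P(\alpha)$, if the reports are true. So the formula has
probability~0.

Suppose now that $P(\alpha)\ge\frac12$ for all $\alpha$. Given a strategy $\sigma$
in $G\parallel C$, follow it on the visible part in $G'\parallel C$. At every $\#$
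but the first, let $\alpha$ be the word read since the previous $\#$. If $q$ is
accepting, take the $1$-move with probability $1/(2P(\alpha))$. In all other cases
take the $0$-move. The run of the automaton since the previous $\#$ has influenced
nothing visible. So, given the visible history, $q$ is accepting with probability
$P(\alpha)$, and the next bit is fair.

Thus only the first $\#$ can change the visible probabilities. For $\Al$, take the
$0$-move there. Then $z$ is avoided, and every visible event has at most twice its
probability under $\sigma$, so null events stay null. For $\Po$, take each move
with probability $\frac12$. Then every visible event has at least half its
probability under $\sigma$. Hence $x_0$ refines $t$. \qed
\end{proof}

\section{Assume-Guarantee Reasoning}
\label{sec:ag}

Give the games initial states, and let $\sqsubseteq$ be one of the relations of
Theorem~\ref{thm:main}. Since it is a precongruence, we have the following rule
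for finite games with matching action sets:
\[
\frac{G_2\sqsubseteq K\qquad G_1\parallel K\sqsubseteq G'}
{G_1\parallel G_2\sqsubseteq G'} .
\]
It is sound for every assumption $K$, and complete because $K=G_2$ is allowed.
Both premises are decidable in polynomial time. By full abstraction, the first
premise admits every $K$ that can replace $G_2$ in all environments of the chosen
class. We now compare this with the relation of~\cite{CCD14}.

\head{Combined simulation.}
In an \emph{alternating} MDP, every state is either a Player-1 state, all of whose
moves are Dirac, or a probabilistic state, which has exactly one move. A
proposition tells the two kinds apart. In our terminology, a combined simulation
is a relation $R$ between equally labeled states such that, for $(s,t)\in R$,
every move of $s$ has an answer at $t$ that is $\Al$-covered by $R$, and an answer
that is $\Po$-covered by $R$. We call it \emph{action-preserving} if the answers
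have the action of the move. For MDPs with a single action this is no restriction.

\begin{proposition}
On finite alternating MDPs, the eventual $\qctl$-simulations in support mode are
exactly the action-preserving combined simulations.
\end{proposition}
\begin{proof}
Both match and progress imply $\kappa$-covering, which gives one inclusion.
Conversely, at Player-1 states the distributions are Dirac, so either way of
covering is a match. At probabilistic states the two answers coincide, so again we
have a match. Hence the constant rank function works. \qed
\end{proof}

\head{Small assumptions.}
Let $K$ be the one-action MDP with states $\mathit{busy}$ and $\mathit{done}$,
labeled by their names. From $\mathit{busy}$ it moves to each state with
probability $\frac12$, and $\mathit{done}$ is a sink. A \emph{task} is a finite MDP
over the same action and the same two labels, in which every state has a move and
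all successors of done states are done. It \emph{terminates} from $s$ if it
reaches a done state almost surely under all strategies.

\begin{proposition}
A task terminates from a busy state $s$ iff $s$ refines the state $\mathit{busy}$
of $K$ for $\Po$-LTL in all countable game environments. In contrast, for every
$n$ there is a terminating task such that every terminating task above it, in
combined or in strong simulation, has at least $n$ states.
\end{proposition}
\begin{proof}
Refinement implies termination, since $\quant{\Po}\Box\mathit{busy}$ fails in $K$.
Conversely, give the done states rank~0. Give a busy state the least rank $i+1$
such that each of its moves has a successor of rank at most $i$. If the task
terminates from $s$, every state reachable from $s$ gets a rank, since otherwise
Player~1 could stay among unranked states forever. Relate each reachable state to
the state of $K$ with the same label. Done states match in weight mode, and busy
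states make $\Po$-progress. Theorem~\ref{thm:main} applies.

For the second claim, take a path of $n$ busy states followed by a done state.
Both relations answer every move by an $\Al$-covered move. So in a task above the
path, Player~1 can surely keep the first $n$ states busy. Let $U_i$ be the set of
states from which she can do so for $i$ states. Then
$U_1\supseteq\dots\supseteq U_n\ne\emptyset$, and the initial state is in $U_n$.
With fewer than $n$ states, two consecutive sets are equal. She can then stay busy
forever, and the task does not terminate. \qed
\end{proof}

\head{Concluding remarks.}
We characterized the coarsest precongruences for qualitative properties of finite
MDPs and turn-based stochastic games in game environments, and computed them in
polynomial time. Restricting the environments to MDPs makes the problem
EXPTIME-complete or undecidable. We have not treated silent actions, and we have
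not implemented the algorithms. A weak version of eventual simulation, and a
counterexample-guided search for assumptions that uses its ranks, are natural next
steps.

\begin{thebibliography}{99}

\bibitem{dA97}
L.~de Alfaro.
\emph{Formal Verification of Probabilistic Systems}.
PhD thesis, Stanford University, 1997.

\bibitem{dAH00}
L.~de Alfaro and T.~A. Henzinger.
Concurrent omega-regular games. In \emph{LICS}, 2000.

\bibitem{dAMRS08}
L.~de Alfaro, R.~Majumdar, V.~Raman, and M.~Stoelinga.
Game refinement relations and metrics. \emph{LMCS}, 4(3), 2008.

\bibitem{And95}
H.~R. Andersen.
Partial model checking. In \emph{LICS}, 1995.

\bibitem{CKS81}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
Alternation. \emph{J. ACM}, 28(1), 1981.

\bibitem{CDFL09}
K.~Chatterjee, L.~de Alfaro, M.~Faella, and A.~Legay.
Qualitative logics and equivalences for probabilistic systems.
\emph{LMCS}, 5(2), 2009.

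\bibitem{CCD14}
K.~Chatterjee, M.~Chmel\'ik, and P.~Daca.
CEGAR for qualitative analysis of probabilistic systems.
In \emph{CAV}, 2014. arXiv:1405.0835.

\bibitem{CJH04}
K.~Chatterjee, M.~Jurdzi\'nski, and T.~A. Henzinger.
Quantitative stochastic parity games. In \emph{SODA}, 2004.

\bibitem{CK14}
T.~Chen and S.~Kiefer.
On the total variation distance of labelled Markov chains.
In \emph{CSL-LICS}, 2014.

\bibitem{CY95}
C.~Courcoubetis and M.~Yannakakis.
The complexity of probabilistic verification. \emph{J. ACM}, 42(4), 1995.

\bibitem{DGHM08}
Y.~Deng, R.~van Glabbeek, M.~Hennessy, and C.~Morgan.
Characterising testing preorders for finite probabilistic processes.
\emph{LMCS}, 4(4), 2008.

\bibitem{EJ99}
E.~A. Emerson and C.~S. Jutla.
The complexity of tree automata and logics of programs.
\emph{SIAM J. Comput.}, 29(1), 1999.

\bibitem{FKS20}
N.~Fijalkow, S.~Kiefer, and M.~Shirmohammadi.
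Trace refinement in labelled Markov decision processes.
\emph{LMCS}, 16(2), 2020. arXiv:1510.09102.

\bibitem{HPSSTW20}
E.~M. Hahn, M.~Perez, S.~Schewe, F.~Somenzi, A.~Trivedi, and D.~Wojtczak.
Good-for-MDPs automata for probabilistic analysis and reinforcement learning.
In \emph{TACAS}, 2020.

\bibitem{HKR02}
T.~A. Henzinger, O.~Kupferman, and S.~K. Rajamani.
Fair simulation. \emph{Inf. Comput.}, 173(1), 2002.

\bibitem{KMSW17}
S.~Kiefer, R.~Mayr, M.~Shirmohammadi, and D.~Wojtczak.
On strong determinacy of countable stochastic games.
In \emph{LICS}, 2017. arXiv:1704.05003.

\bibitem{KPC12}
A.~Komuravelli, C.~S. P\u{a}s\u{a}reanu, and E.~M. Clarke.
Assume-guarantee abstraction refinement for probabilistic systems.
In \emph{CAV}, 2012.

\bibitem{Koz77}
D.~Kozen.
Lower bounds for natural proof systems. In \emph{FOCS}, 1977.

\bibitem{LSV07}
N.~Lynch, R.~Segala, and F.~Vaandrager.
Observing branching structure through probabilistic contexts.
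\emph{SIAM J. Comput.}, 37(4), 2007.

\bibitem{Paz71}
A.~Paz.
\emph{Introduction to Probabilistic Automata}. Academic Press, 1971.

\bibitem{SL95}
R.~Segala and N.~Lynch.
Probabilistic simulations for probabilistic processes.
\emph{Nordic J. Comput.}, 2(2), 1995.

\bibitem{SK14}
F.~Sher and J.-P. Katoen.
Tight game abstractions of probabilistic automata. In \emph{CONCUR}, 2014.

\bibitem{SZGN13}
L.~Song, L.~Zhang, J.~C. Godskesen, and F.~Nielson.
Bisimulations meet PCTL equivalences for probabilistic automata.
\emph{LMCS}, 9(2), 2013.

\bibitem{Wil01}
T.~Wilke.
Alternating tree automata, parity games, and modal $\mu$-calculus.
\emph{Bull. Belg. Math. Soc.}, 8(2), 2001.

\end{thebibliography}
\end{document}
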